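# A Short Proof that Mislabeled Examples Are Forgotten before Rare Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is fine-tuned on a second split of its data, it forgets some first-split examples sooner than others. The main theorem of Maini, Garg, Lipton and Kolter (2022) says that an overparameterized linear model reaches a time at which it has forgotten a mislabeled example but retains a rare one. In this paper, we derive that theorem from two elementary lemmas: an induction that bounds every margin below by one scalar sequence, and a Chernoff bound for the Gram matrix. The proof uses no implicit-bias theorem, no generalization bound and no support vectors. It also gives an explicit forgetting time and gains a factor of the sample size in the exponent of the failure probability.

## 1 Introduction

Training examples can be hard because they are (i) mislabeled; (ii) drawn from a rare group; or (iii) drawn from a complex group, whose signal is weak. Maini et al. [11] distinguish these cases by training on one split, fine-tuning on another, and recording when each first-split example is forgotten. They support the method with two results on linear models. Their main theorem, *Intermediate-Time Forgetting*, separates mislabeled from rare examples at a finite time. Its companion, *Asymptotic Forgetting*, describes the infinite-time limit.

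Their proof of the finite-time result goes through the limit. It uses the expansion of gradient descent around the max-margin direction [12], the risk bound of Chatterji and Long [4], the asymptotic theorem, and seven further lemmas. It then computes the distributions of the two predictions coordinate by coordinate.

In this paper, we work at finite time throughout. We show that gradient descent gives all examples of the current split the same coefficient up to a factor of two, once the starting point has worn off. Applying this fact to each split proves the theorem. The approach has three benefits. **First**, it is self-contained and short: the whole proof is Appendices A.1–A.3. **Second**, it is deterministic outside a single event. The coefficients depend on the noise, whereas the Gaussian calculations of [11] treat them as fixed, and our argument needs no such independence. **Third**, it proves more: the rare example is retained at every step up to an explicit time, and the mislabeled example is forgotten at every step from then on.

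## 2 Related Work

**Forgetting in Linear Models.** The model and both theorems are due to [11], as is the idea that the second split is correlated with the mislabeled example but not with the rare one. We know of no other proof of their main theorem. Evron et al. [5] and Jung et al. [9] study forgetting across sequences of separable tasks, which is a different question.

**Nearly Orthogonal Data.** It is known that nearly orthogonal examples receive comparable weights. Chatterji and Long [4] bound the ratio of any two losses by a two-case induction, which Frei et al. [6] extend to networks. Frei et al. [7] show that the max-margin classifier is a nearly uniform average of the data. Closest to our Lemma 1 is the work of Kou et al. [10], building on [2]. They first prove that the coefficients are balanced, and then compare them with a recursion of the form $x_{t+1}=x_t+ce^{-x_t}$. We use a recursion of that form directly as a lower barrier for the margins, as in a classical comparison principle. This removes the separate balance argument and allows the unequal starting margins that fine-tuning produces.

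**Max-Margin Classifiers.** In high dimension, every training point is typically a support vector [8, 13], and this leads to sharp risk bounds [3, 13]. Our treatment of the companion theorem follows that pattern. The main theorem does not need it.

## 3 Method

We work in the setting of [11].

**Data.** An example from group $g$ is $x\sim\mathcal N(\boldsymbol\mu_g,\sigma^2I_d)$. Each mean has $k$ entries equal to $\mu$ and the rest zero, and different groups use disjoint coordinates. We write $s=k\mu^2/\sigma^2$ for the signal-to-noise ratio. The two majority groups have labels $+1$ and $-1$.

The splits $\mathcal S_A$ and $\mathcal S_B$ each contain $n$ independent examples, with fixed group memberships. All are correctly labeled majority examples, except for two members of $\mathcal S_A$:

- the **mislabeled** example $(x_m,y_m)$ is drawn from group 1 but labeled $-1$;
- the **rare** example $(x_r,y_r)$ is the only member of a third group.

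Each split has at least $pn\ge4$ correctly labeled examples from each majority group. In [11], the majority groups have size of order $n$ and $\mathcal S_B$ is balanced, so $p$ is an absolute constant.

**Procedure.** Gradient descent with the exponential loss on a split $\mathcal S$ is

$$w(t+1)=w(t)+\eta\sum_{j\in\mathcal S}e^{-y_jw(t)^\top x_j}\,y_jx_j .$$

We run it for $T$ steps on $\mathcal S_A$ from a bounded point $w_A(0)$, and then on $\mathcal S_B$ from $w_B(0)=w_A(T)$. The *margin* of example $i$ is $y_iw^\top x_i$. An example is retained when its margin is positive and forgotten when it is negative.

## 4 Theoretical Results

The assumptions of [11], for a large constant $C$, are:

**(A.1)** $0<\delta\le 1/C$;

**(A.2)** $n\ge C\log(1/\delta)$;

**(A.3)** $d\ge C\max\{n^2\log(n/\delta),\,ns\}$ and $s\ge C\log(n/\delta)$.

Their main theorem concerns a sufficiently small $\eta$ and a sufficiently large $T$. It asserts that there is a bounded time $T'$ at which the mislabeled example is forgotten and the rare example is retained, each with probability at least

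$$1-c_0\exp\Big(-\frac{k^2\mu^2\Delta^2}{c\,\sigma^2d}\Big)-c_1e^{-cd}.\tag{1}$$

Here $c,c_0,c_1$ are absolute constants, and $\Delta\in[0,1]$ is the largest share of the second-split coefficients ever carried by group 1. Their derivation of (1) takes $\mu>\sigma$. We prove a stronger statement as Theorem 3 and recover (1) from it in Appendix A.4.

**Theorem 1 (Intermediate-Time Forgetting, informal).** *There is an explicit time $T'=f(T)$ such that, with high probability:*

1. *The mislabeled example is forgotten at every step $t\ge T'$.*
2. *The rare example is retained at every step $t\le T'$.*

*Proof Sketch.* After $t$ steps on either split, every coefficient is of order $\tau(t)$, a deterministic sequence that grows like $\log t$. The first split therefore leaves both special examples with margins of order $\tau(T)$. Put $\kappa=pns/d$. On the second split, group 1 lowers the margin of the mislabeled example by at least $\kappa\tau(t)/2$, while noise moves either margin by at most $\kappa\tau(t)/20$. We stop when $\kappa\tau(t)$ reaches $3\tau(T)$.

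**Theorem 2 (Asymptotic Forgetting, informal).** *As $t\to\infty$, with high probability the mislabeled example is forgotten and a complex example is retained. The prediction on the rare example is close to a coin flip.*

*Proof Sketch.* The lower barrier for the margins, shifted by a constant, is also an upper barrier. This identifies the limiting direction, which does not depend on $\mathcal S_A$, so first-split examples behave as test points. Appendix A.5 has the details.

## 5 Conclusion

In this model, the order of forgetting follows from diagonal dominance of the Gram matrix. It forces gradient descent to weight examples almost equally, so the speed at which an example is forgotten is governed by its total correlation with the second split. That correlation is substantially negative for a mislabeled example and close to zero for a rare one.

---

## A Theoretical Results

### A.1 Preliminaries

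Replacing $(x,w,\eta)$ by $(x/\sigma,\sigma w,\sigma^2\eta)$ preserves all margins and $s$, so we take $\sigma=1$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Gram Matrix.** The $2n$ vectors $v_i=y_ix_i$ are independent, with $v_i\sim\mathcal N(\nu_i,I_d)$ and $\|\nu_i\|^2=s$. Define

$$K_{ij}=\frac{v_i^\top v_j}{d},\qquad M_{ij}=\frac{\nu_i^\top\nu_j}{d},\qquad N=K-\mathbb EK=K-I-M .$$

Within a group, $M_{ij}=s/d$ if the two labels agree and $M_{ij}=-s/d$ if they differ. Across groups, $M_{ij}=0$.

**Optimization.** Put $h=\eta d$. For a run on a split $\mathcal S$, define the margins $a_i(t)=w(t)^\top v_i$ and the coefficients $\theta_j(t)=h\sum_{u<t}e^{-a_j(u)}$ for $j\in\mathcal S$. Then $w(t)=w(0)+\frac1d\sum_{j\in\mathcal S}\theta_j(t)v_j$, so every example $i$ of either split satisfies

$$a_i(t)=a_i(0)+\sum_{j\in\mathcal S}K_{ij}\,\theta_j(t).\tag{2}$$

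**Comparison Sequence.** Given $b\ge0$, let

$$\tau(0)=0,\qquad \tau(t+1)=\tau(t)+h\,e^{\,b-\frac78\tau(t)}.$$

The increments are positive and decreasing, so each is at most $\tau(1)$. Also $\tau(t)\to\infty$, since otherwise the increments would stay bounded away from zero.

### A.2 Intermediate Time Analysis

**Theorem 3 (Intermediate-Time Forgetting).** *Suppose $d\ge24ns$ and $\|w_A(0)\|\le R$. Put $b=2R\sqrt d$ and $\kappa=pns/d$. Let $0<\eta\le e^{-b}/d$, let $T\ge1$ satisfy $\tau(T)\ge8b$, and define the finite, deterministic time*

$$T'=\min\{t:\ \kappa\,\tau(t)\ge3\tau(T)\}.$$

*With probability at least $1-\big(16\exp(-\frac{p^2s^2}{10^5d})\big)^n$, both of the following hold:*

1. $y_m\,w_B(t)^\top x_m<0$ *for all* $t\ge T'$.
2. $y_r\,w_B(t)^\top x_r>0$ *for all* $0\le t\le T'$.

When $w_A(0)=0$, the theorem covers every $\eta\le1/d$ and every $T\ge1$.

*Proof.* By Lemma 2 with $\xi=\kappa/20$, the event $\|N\|_\infty\le\kappa/20$ has at least the stated probability. We work on this event, where

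$$\|K-I\|_\infty\le\frac{2ns}{d}+\frac{\kappa}{20}\le\frac18 .$$

Lemma 1 then says that a run on either split, started with all of that split's margins at least $-b$, satisfies

$$\tfrac34\tau(t)-b-a_j(0)\ \le\ \theta_j(t)\ \le\ \tau(t).\tag{3}$$

Write $L=\tau(T)$, so that $L>0$ and $b\le L/8$.

**Learning Stage.** Since $\|v_i\|^2\le9d/8$, all $2n$ initial margins lie in $[-b,b]$. By (3), $\theta_j(T)\in[L/2,L]$ for $j\in\mathcal S_A$. Let $\bar a_i$ be the margin of example $i$ at $w_A(T)$. In (2), the initial margin and the matrix $K-I$ together contribute at most $b+L/8\le L/4$ in absolute value. Hence

$$\frac L4\le\bar a_i\le\frac{5L}4\quad(i\in\mathcal S_A),\qquad\qquad \bar a_j\le \frac L4\quad(j\in\mathcal S_B).$$

Each $j\in\mathcal S_B$ shares its group with at least $pn\ge4$ correctly labeled first-split examples and at most one mislabeled one. So (2) also gives

$$\bar a_j\ \ge\ -b+\frac sd\Big(\frac{pnL}2-L\Big)-\frac{\kappa L}{20}\ \ge\ -b+\frac{\kappa L}{4}-\frac{\kappa L}{20}\ \ge\ -b .$$

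**Forgetting Stage.** From here on, $a_i(t)$ and $\theta_j(t)$ refer to the run on $\mathcal S_B$, so $a_i(0)=\bar a_i$. By the last display, (3) applies, and $0\le\theta_j(t)\le\tau(t)$ for all $t$. For $t\ge T'$ we have $\tau(t)\ge3L$, because $\kappa\le1$. For these $t$, (3) gives $\theta_j(t)\ge\frac34\tau(t)-\frac38L\ge\frac12\tau(t)$.

**Mislabeled Example.** For $j\in\mathcal S_B$, the entry $M_{mj}$ equals $-s/d$ on at least $pn$ indices and is zero on the rest. For $t\ge T'$, (2) gives

$$a_m(t)\ \le\ \frac{5L}4-\frac{\kappa\tau(t)}2+\frac{\kappa\tau(t)}{20}\ \le\ \frac{5L}4-\frac{27L}{20}\ <\ 0 .$$

**Rare Example.** Here $M_{rj}=0$ for all $j\in\mathcal S_B$. The increments of $\tau$ are at most $\tau(1)\le L$, so $\kappa\tau(T')\le4L$ by the minimality of $T'$. For $t\le T'$, (2) gives

$$a_r(t)\ \ge\ \frac L4-\frac{\kappa\tau(t)}{20}\ \ge\ \frac L4-\frac L5\ >\ 0 .\qquad\blacksquare$$

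### A.3 Lemmas for Theorem 3

**Lemma 1 (Comparison).** *Suppose the block of $K-I$ indexed by $\mathcal S$ has absolute row sums at most $1/8$. If $h\le e^{-b}$ and $a_j(0)\ge-b$ for all $j\in\mathcal S$, then (3) holds for all $j\in\mathcal S$ and $t\ge0$.*

*Proof.* Let $\phi(t)=\frac78\tau(t)-b$, so that $\phi(t)\ge-b$ and $\tau(t+1)-\tau(t)=he^{-\phi(t)}$. We claim that $a_j(t)\ge\phi(t)$ for all $j\in\mathcal S$. This holds at $t=0$. The map $F(x)=x+he^{-x}$ is increasing on $[-b,\infty)$, so if the claim holds at time $t$, then

$$a_j(t+1)=F(a_j(t))+h\sum_{l\in\mathcal S}(K-I)_{jl}\,e^{-a_l(t)}\ \ge\ F(\phi(t))-\tfrac18he^{-\phi(t)}=\phi(t+1).\tag{4}$$

This proves the claim, and so $\theta_j(t)\le h\sum_{u<t}e^{-\phi(u)}=\tau(t)$. Substituting this upper bound into (2) gives

$$\tfrac78\tau(t)-b\ \le\ a_j(t)\ \le\ a_j(0)+\theta_j(t)+\tfrac18\tau(t),$$

which is the lower bound. $\blacksquare$

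The second lemma is the standard combination of polarization, a chi-square tail bound and a union bound.

**Lemma 2 (Row Sums).** *If $d\ge2ns$ and $0<\xi\le1$, then $\mathbb P[\|N\|_\infty>\xi]\le16^n\exp\big(-\frac{\xi^2d}{192n}\big)$.*

*Proof.* Let $Z=\sum_jc_jv_j$ for a fixed $c$ with $\|c\|_2\le1$. Then $Z$ is Gaussian with covariance $\|c\|_2^2I_d$, and $\|\mathbb EZ\|^2\le2ns\le d$. For $|\gamma|\le\frac14$ and $x=2\gamma\|c\|_2^2\in[-\frac12,\frac12]$,

$$\log\mathbb E\,e^{\gamma(\|Z\|^2-\mathbb E\|Z\|^2)}=\frac d2\big(-\log(1-x)-x\big)+\frac{\gamma x}{1-x}\|\mathbb EZ\|^2\le2d\gamma^2+4d\gamma^2 .$$

Put $u=\xi/\sqrt{8n}$ and take $\gamma=\pm u/12$. By Markov's inequality, a deviation of $\|Z\|^2$ from its mean by $ud$ in a given direction has probability at most $e^{-u^2d/24}$.

Now fix a row $i$ and signs $\epsilon\in\{\pm1\}^{2n}$. The vectors $Z_\pm=\frac12\big(v_i\pm\frac1{\sqrt{2n}}\sum_j\epsilon_jv_j\big)$ have the form above, and

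$$\sum_j\epsilon_jK_{ij}=\frac{\sqrt{2n}}d\big(\|Z_+\|^2-\|Z_-\|^2\big).$$

Hence $\sum_j\epsilon_jN_{ij}>\xi$ with probability at most $2e^{-u^2d/24}$. Take a union bound over the $2n\cdot4^n$ pairs $(i,\epsilon)$ and use $4n\le4^n$. $\blacksquare$

### A.4 Comparison with the Original Statement

**Recovering (1).** Assumption (A.3) gives $d\ge24ns$. It also gives $d\ge n$, so the separability of $\mathcal S_A$ required in [11] holds almost surely. The other hypotheses of Theorem 3 say that $\eta$ is small and $T$ is large. The event used in the proof does not depend on $T$, so $T$ may also be chosen from the data, with $T'$ given by the same formula.

Since $\min\{1,x^n\}\le x$ for $x\ge0$, the failure probability is at most $16\exp(-p^2s^2/(10^5d))$. In the original units, $\mu\ge\sigma$ and $\Delta\le1$ give

$$s^2=\frac{k^2\mu^4}{\sigma^4}\ge\frac{k^2\mu^2\Delta^2}{\sigma^2}.$$

This proves (1), for both events jointly, with $c_0=16$, $c=10^5/p^2$ and any $c_1\ge0$.

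The following two remarks are not needed for the proof.

*Remark (the condition $\mu>\sigma$).* This condition is used in the proof in [11] but is not listed in (A.1)–(A.3). Theorem 3 does not need it. The form (1), with $\Delta$ at its nominal value $1/2$, does need some such condition.

To see this, start from $w_A(0)=0$, fix $n$, $s$ and $k/d$, and let $d\to\infty$. The margins depend on the data only through $K$, whose law is unchanged if we apply one uniformly random rotation $U$ to all the means. The likelihood ratio of the rotated data against pure noise has second moment $\mathbb E\exp(\sum_i\nu_i^\top U\nu_i)$. This tends to 1 by bounded convergence, so the total variation distance tends to 0. Under pure noise, $v_m$ and $v_r$ are exchangeable. For any deterministic $T$ and $T'$, the two success probabilities therefore sum to at most $1+o(1)$. Yet (1) would put both near 1 when $s$ is a large constant.

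*Remark (the size of $T'$).* Since $x\le e^x-1\le2x$ on $[0,1]$, each step increases $e^{7\tau/8}$ by between $\frac78he^b$ and $\frac74he^b$. With the other parameters fixed, this gives $\tau(t)=\frac87\log t+O(1)$ and $T'=\Theta(T^{3/\kappa})$.

The exponent has the right order. On the event in the proof, (2) gives $a_m(t)\ge L/4-2(ns/d)\tau(t)$, so forgetting takes $\Omega(T^{d/(8ns)})$ steps. In particular, the estimate $T'=O(T)$ in an auxiliary lemma of [11] cannot hold at a fixed learning rate. Their theorem asks only that $T'$ be bounded.

### A.5 Asymptotic Analysis

The same two lemmas give the companion theorem. Let $(x_c,y_c)$ be a correctly labeled majority example in $\mathcal S_A$. As in [11], it models a complex example when the majority means are divided by some $\lambda>1$. In that case, read $s/\lambda^2$ for $s$ in both (A.3) and the bound below. We obtain $3/C$ where [11] writes $1/C$, with $C$ the unspecified large constant.

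**Theorem 4 (Asymptotic Forgetting).** *Assume (A.1)–(A.3), with $C$ large in terms of $p$. With probability at least $1-\delta$ over $\mathcal S_B$, the following holds. From any starting point and for small enough $\eta$, the iterates $w_B(t)$ converge in direction to the max-margin classifier $\hat w$ of $\mathcal S_B$. Over the draw of $\mathcal S_A$,*

$$\max\big\{\mathbb P[y_m\hat w^\top x_m>0],\ \mathbb P[y_c\hat w^\top x_c<0]\big\}\le e^{-p^2ns^2/(10d)},$$

$$\Phi(-3/C)\le\mathbb P[y_r\hat w^\top x_r<0]\le\Phi(3/C),$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Let $K_B$ be the block of $K$ indexed by $\mathcal S_B$. By (A.3) and Lemma 2 with $\xi=1/24$, we have $\|K_B-I\|_\infty\le1/8$ except with probability $e^{-n}$.

**The Limit.** Choose $b$ and $\eta$ so that Lemma 1 applies, and put $D=\max\{1,\,b+\max_ja_j(0)\}$. Then $a_j(t)\le\phi(t)+D$ by induction, since the identity in (4) gives

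$$a_j(t+1)\le\phi(t)+D+\big(e^{-D}+\tfrac18\big)he^{-\phi(t)}\le\phi(t+1)+D .$$

Thus $K_B\theta(t)=\phi(t)\mathbf 1+O(1)$, and $\theta(t)/\phi(t)\to\alpha=K_B^{-1}\mathbf 1$. By (3), $\alpha_j\in[\frac67,\frac87]$. It follows that $w_B(t)/\phi(t)\to\frac1d\sum_j\alpha_jv_j$. This vector has positive coefficients and all margins equal to 1, so it equals $\hat w$ by the KKT conditions. Moreover, $\|\hat w\|^2=\frac1d\sum_j\alpha_j\le\frac{8n}{7d}$.

Since $\hat w$ is independent of $\mathcal S_A$, an example $i\in\mathcal S_A$ has negative margin with probability $\Phi(-\hat w^\top\nu_i/\|\hat w\|)$.

**Mislabeled and Complex Examples.** Let $\nu$ be the mean of $yx$ for correctly labeled examples of one majority group. A Gaussian tail bound and a union bound over signs give $\sum_{j\in\mathcal S_B}|(v_j-\nu_j)^\top\nu|\le2n\sqrt s$, except with probability $2^ne^{-2n}\le e^{-n}$. Since $s\ge C$,

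$$d\,\hat w^\top\nu\ \ge\ \tfrac67pns-\tfrac{16}7n\sqrt s\ \ge\ \tfrac12pns .$$

Hence $\hat w^\top\nu/\|\hat w\|\ge\sqrt{7p^2ns^2/(32d)}$. Both $v_c$ and $-v_m$ have a mean of this kind, and $\Phi(-x)\le e^{-x^2/2}$ gives the first claim.

**Rare Examples.** The law of $\hat w$ is invariant under rotations that fix both majority means. So $|\hat w^\top\nu_r|/\|\hat w\|\le\sqrt s\,|u_1|$, where $u$ is uniform on the unit sphere of $\mathbb R^{d-2}$. The spherical cap bound [1, Lemma 2.2] states that $\mathbb P[|u_1|\ge x]\le2e^{-(d-2)x^2/2}$ for $0\le x<1$. At $x=3/(C\sqrt s)$, this is at most $2e^{-4n/C}\le2\delta^4$, which gives the second claim.

The exceptional events have total probability at most $3e^{-n}+2\delta^4\le\delta$. $\blacksquare$
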